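# Concentration of the Missing Mass When the Bins Are Learned from the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The missing mass is the probability of the bins that a sample fails to visit. Existing concentration inequalities require the bins to be fixed in advance. We determine when they may instead be chosen, after seeing the sample, from a family of partitions. The missing mass concentrates uniformly over the family, for all distributions, if and only if the relations "lie in the same bin" have finite VC dimension $d$. In that case we prove a uniform Bernstein-like inequality that does not involve the number of bins, and the Good–Turing estimator is uniformly accurate. Conversely, for every family of large dimension $d$, no estimator is uniformly accurate at sample sizes up to $d$. We also find the optimal rate, $\sqrt{d\ln\Delta/n}$, where $\Delta\le n$ is a second combinatorial parameter. Unlike in classical VC theory, a factor $\sqrt{\ln n}$ can be unavoidable. It disappears for nested partitions, which gives a Dvoretzky–Kiefer–Wolfowitz inequality for the missing mass.

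## 1 INTRODUCTION

The missing mass is the probability that the next observation belongs to a category not seen so far. It measures how well a sample covers its population, and it is usually estimated by the fraction of observations that are alone in their category (Good, 1953).

The categories are often not given. Sequences are grouped into taxa at a resolution picked by the analyst, and vectors are grouped by learned hash codes. One sample then both chooses the bins and assesses their coverage. To justify this, one needs a bound of the form

$$\mathbb P\Big(\sup_{\pi\in\Pi}\big|Y_\pi-\mathbb E[Y_\pi]\big|>\epsilon\Big)\le\delta, \tag{1}$$

where $Y_\pi$ is the missing mass of the partition $\pi$, and $\Pi$ contains every partition that might have been chosen. One needs the same bound for the error of the estimator.

For one partition, concentration was proved by McAllester and Schapire (2000) and sharpened by McAllester and Ortiz (2003) and Berend and Kontorovich (2013). Ben-Hamou et al. (2017) and Mourtada (2025) obtained distribution-dependent bounds. Maurer (2022) and Yi and You (2026) replaced bins by fixed neighbourhoods. The closest work to ours is that of Feldman et al. (2026), who keep the bins fixed but let the data select a region in which the missing mass is measured.

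Our starting point is the paper of Khanloo and Haffari (2015). They proposed to control the missing mass by splitting and merging bins, and sought bounds with an exponent of order $n\epsilon/\ln(1/\epsilon)$. Their approach raises the question of how much freedom to re-bin the missing mass can tolerate. We answer it with a necessary and sufficient condition for (1), together with optimal rates. The method also applies to cross-validation of histogram predictors.

Section 2 fixes notation and quotes the tools we need. Section 3 explains the difficulty and states the results. Section 4 develops the two main devices, swapping and anchoring, and Section 5 contains the proofs. Section 6 compares our bounds with earlier ones.

## 2 PRELIMINARIES

Let $\mathbf X=(X_1,\dots,X_n)$, $n\ge2$, be an i.i.d. sample from a distribution $P$ on a space $\mathcal X$. Let $\Pi$ be a family of partitions of $\mathcal X$, whose members may have infinitely many bins. We write $x\sim_\pi y$ if $x$ and $y$ share a bin, and $\pi(Q)$ for the union of the bins that meet a set $Q$. We assume that points and the relations $\sim_\pi$ are measurable, and that $\mathcal X$ or $\Pi$ is countable.

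The missing mass, its mean and the Good–Turing estimator are

$$Y_\pi=1-P\big(\pi(\{X_1,\dots,X_n\})\big),\qquad m_\pi=\mathbb E[Y_\pi],\qquad G_\pi=\frac1n\,\#\{j:\ X_j\not\sim_\pi X_k\ \text{for all }k\ne j\}.$$

The worst-case uniform deviation and the minimax uniform error are

$$\mathcal D_n(\Pi)=\sup_P\,\mathbb E\sup_{\pi\in\Pi}|Y_\pi-m_\pi|,\qquad \mathcal R_n(\Pi)=\inf_{\hat Y}\,\sup_P\,\mathbb E\sup_{\pi\in\Pi}|\hat Y_\pi-Y_\pi|.$$

Here each $\hat Y_\pi$ is an arbitrary $[0,1]$-valued function of the sample.

**Dimension.** The family $\Pi$ *shatters* the pairs $\{x_1,y_1\},\dots,\{x_k,y_k\}$ if for each $s\in\{0,1\}^k$ some $\pi\in\Pi$ has $x_i\sim_\pi y_i$ exactly when $s_i=1$. The *dimension* of $\Pi$ is the supremum of such $k$.

**Link density.** Given $2n$ points, with repetitions allowed, a partition divides their indices into *blocks*, one for each visited bin. A *link graph* is a graph on these indices in which every block of every $\pi\in\Pi$ induces a connected subgraph. In hypergraph theory this is called a support. The *link density* is the least integer $\Delta\ge2$ such that any $2n$ points have a link graph with at most $2n\Delta$ edges. The complete graph shows that $\Delta\le n$.

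Here are three examples, with rational parameters where needed.

1. A *hierarchy* is a family totally ordered by refinement. Its dimension is at most $1$. Any points can be ordered so that all blocks are intervals, so a path is a link graph and $\Delta=2$. A path also works for any family of partitions of $\mathbb R$ into intervals.
2. The sign patterns of $b$ adjustable hyperplanes in $\mathbb R^r$ give up to $2^b$ bins. Counting patterns with Sauer's lemma bounds the dimension by $O(br\ln(2b))$.
3. The regular grids on $\mathbb R$, where $x\sim y$ means $\lfloor tx\rfloor=\lfloor ty\rfloor$, have infinite dimension. Indeed, $t=1+7\sum_{i\le k}(1-s_i)10^{-i-1}$ joins the pair $\{10^i,10^i+\frac12\}$ exactly when $s_i=1$.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We set $\psi(t)=t\ln(e/t)$ and $\psi(0)=0$. On $(0,1]$ the function $\psi$ increases, $\psi(t)/t$ decreases, and $\psi(t)\ge t$.

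We use four published results.

**Theorem [Sauer, 1972].** A family of subsets of an $m$-element set with VC dimension at most $d$ has at most $(m+1)^d$ members. If $1\le d\le m$, it has at most $(em/d)^d$ members.

**Theorem [Haussler, 1995].** If, in addition, any two members differ in at least $r$ elements, where $1\le r\le m$, then there are at most $e(d+1)(2em/r)^d$ members.

**Theorem [Finner, 1992].** Let $f_1,\dots,f_k$ be non-negative functions of independent variables, with each variable entering at most two of them. Then $\mathbb E\prod_i f_i\le\prod_i(\mathbb E f_i^2)^{1/2}$.

**Theorem [Birgé, 2005; see Massart, 2007, Corollary 2.18].** Consider $N\ge2$ distributions whose pairwise Kullback–Leibler divergences are at most $\frac12\ln N$. Any rule for identifying the true one errs with probability at least $0.15$ under one of them.

## 3 MOTIVATIONS AND MAIN RESULTS

### 3.1 The Difficulty and Our Approach

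Standard uniform convergence does not give (1). The unseen region always has empirical mass zero. Even for one infinite partition, it ranges over a class of infinite VC dimension. Bounded differences do not apply either, because one observation can decide whether a heavy bin is seen. This is the heterogeneity problem of McAllester and Ortiz (2003).

Khanloo and Haffari (2015) treated bins separately according to whether their mass exceeds $\theta/n$, with $\theta$ logarithmic. They stated that $\mathbb P(|Y-\mathbb E[Y]|\ge\epsilon)\le2e^{-c(\epsilon)n\epsilon}$, with $c(\epsilon)$ of order $1/\ln(1/\epsilon)$. That bound cannot hold in general. For $n$ equally likely bins, $\sqrt n\,(Y-\mathbb E[Y])$ has a non-degenerate normal limit (Weiss, 1958), whereas the bound tends to zero at $\epsilon=n^{-1/2}$. We use none of their results. We do borrow their threshold, and Corollary 2 recovers their exponent for relative deviations.

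Our upper bounds write the Good–Turing error as the conditional mean of a statistic of two samples. When the samples are randomly swapped, a bin holding $T$ of the pooled points contributes only with probability at most $(T+1)2^{-T}$. Every bin therefore obeys the same exponential moment bound, whatever its mass.

The converse has a different difficulty. Shattering prescribes the relation on the chosen pairs only, while the missing mass depends on all the others too. We resolve this by finding, in any family of large dimension, one fixed set $Q$ for which the sets $\pi(Q)$ shatter many points.

### 3.2 Main Results

In Theorems 1, 2 and 5 and in Corollary 2, the dimension of $\Pi$ is at most an integer $d\ge1$, the distribution is arbitrary, $0<\delta<1$, and

$$\eta=\frac{d\ln(2n)+\ln(1/\delta)}{n}.$$

**Theorem 1.** *If $\eta\le1$, then with probability at least $1-\delta$, for all $\pi\in\Pi$ simultaneously,*

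$$|Y_\pi-G_\pi|\le34\sqrt{\eta\,\psi(G_\pi)}+99\,\psi(\eta), \tag{2}$$

$$|Y_\pi-m_\pi|\le C\sqrt{\eta\,\psi(m_\pi)}+C\,\psi(\eta). \tag{3}$$

The right side of (2) is observable. It gives a confidence interval that stays valid however $\pi$ is selected from $\Pi$.

**Theorem 2.** *If the link density is at most an integer $\Delta\ge 2$, then with probability at least $1-\delta$,*

$$\sup_{\pi\in\Pi}\big(|Y_\pi-G_\pi|+|Y_\pi-m_\pi|\big)\le C\sqrt{\frac{d\ln\Delta+\ln(1/\delta)}{n}}.$$

The next result holds for every family.

**Theorem 3.** *If $\Pi$ has dimension $d\ge C$, possibly infinite, then for every $n\ge C$,*

$$\min\{\mathcal D_n(\Pi),\ \mathcal R_n(\Pi)\}\ge c\,\min\{1,\ d/n\}.$$

No estimator improves on the rate of Theorem 2, in any range of the parameters.

**Theorem 4.** *For all integers $n\ge C$, $d\ge1$ and $2\le\Delta\le n$, some family on a finite set has dimension at most $d$, link density at most $\Delta$, and*

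$$\mathcal R_n(\Pi)\ge c\,\min\Big\{1,\ \sqrt{\frac{d\ln\Delta}{n}}\Big\}.$$

Now let each $X_j$ carry a response $R_j\in[0,1]$, the pairs being i.i.d. The histogram predictor of $\pi$ outputs the average response in each visited bin, and a fixed value in $[0,1]$ elsewhere. Let $\phi(t,r)\in[0,1]$ be a loss that is $1$-Lipschitz in the prediction $t$. Write $\mathrm{Err}_\pi$ for the risk of the trained predictor and $\mathrm{CV}_\pi$ for its leave-one-out estimate.

**Theorem 5.** *With probability at least $1-\delta$, $\ \sup_{\pi\in\Pi}|\mathrm{CV}_\pi-\mathrm{Err}_\pi|\le C\sqrt\eta$. On this event, a partition minimizing $\mathrm{CV}_\pi$ has risk at most $\inf_\pi\mathrm{Err}_\pi+2C\sqrt\eta$.*

**Corollary 1.** *For every hierarchy, every $P$ and every $\epsilon>0$,*

$$\mathbb P\Big(\sup_{\pi\in\Pi}\big(|Y_\pi-G_\pi|+|Y_\pi-m_\pi|\big)>\epsilon\Big)\le2e^{-cn\epsilon^2}.$$

**Corollary 2.** *For $0<\epsilon<1$,*

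$$\mathbb P\Big(|Y_\pi-m_\pi|>\tfrac12m_\pi+\epsilon\ \text{ for some }\pi\in\Pi\Big)\le(2n)^d\exp\Big(-\frac{c\,n\epsilon}{\ln(e/\epsilon)}\Big).$$

**Corollary 3.** *For every family $\Pi$ the following are equivalent:*

1. *$\Pi$ has finite dimension;*
2. *$\mathcal D_n(\Pi)\to0$;*
3. *$\sup_P\mathbb E\sup_\pi|G_\pi-Y_\pi|\to0$;*
4. *$\mathcal R_n(\Pi)\to0$.*

*Suppose they hold. If the number of bins is bounded over $\Pi$, then $\mathcal D_n(\Pi)=O(n^{-1}\ln^2n)$. Otherwise $\mathcal D_n(\Pi)$ is at least of order $n^{-1/2}$ and at most of order $\sqrt{\ln n/n}$.*

## 4 SWAPPING AND ANCHORING

### 4.1 Swapping and the Exponential Moment Method

We combine the double sample of Vapnik and Chervonenkis (1971) with the leave-one-out exchange used by Rogers and Wagner (1978). Let $\mathbf X'$ be an independent copy of $\mathbf X$. For a bin $A$, let $N_A$ and $N'_A$ be its counts in the two samples, and put $T_A=N_A+N_A'$. Define

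$$W_A=\sum_{j=1}^n\big(\mathbf 1\{X'_j\in A\}-\mathbf 1\{X_j\in A\}\big)\,\mathbf 1\{X_k\notin A\ \text{for all }k\ne j\},$$

$$S_A=\mathbf 1\{N_A=1\},\qquad S'_A=\mathbf 1\{N'_A=1\},\qquad V_A=S_A-S'_A.$$

A subscript $\pi$ denotes the sum over the bins of $\pi$. For instance, $S_\pi=nG_\pi$.

**Lemma 1 [Representation].** *There is a random variable $\beta_\pi\in[0,1]$ such that*

$$\mathbb E[W_\pi\mid\mathbf X]=n(Y_\pi-G_\pi)+\beta_\pi.$$

*Moreover, $\mathbb E[V_\pi\mid\mathbf X]=n(G_\pi-\mathbb EG_\pi)$ and $|\mathbb EG_\pi-m_\pi|\le1/n$.*

*Proof.* Deleting $X_j$ increases the missing mass only if $X_j$ is alone in its bin, and then by the mass of that bin. So the first identity holds with $\beta_\pi$ the total mass of the bins seen once. The second is immediate. For the last claim, take expectations in the first identity. We have $\mathbb EW_\pi=0$, since exchanging $X_j$ and $X'_j$ reverses the sign of the $j$-th term. ∎

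Fix the $2n$ points, and exchange $X_j$ with $X'_j$ with probability $\frac12$, independently over $j$. Write $\mathbb E_\sigma$ for the average over these swaps. Swapping preserves the law of the double sample and leaves each $T_A$ unchanged.

The $j$-th swap affects at most two bins, namely those containing $X_j$ and $X_j'$. Hence, if the bins $A$ are disjoint and $F_A$ depends only on the swaps affecting $A$, Finner's inequality gives

$$\ln\mathbb E_\sigma\exp\Big(\sum_AF_A\Big)\le\frac12\sum_A\ln\mathbb E_\sigma e^{2F_A}. \tag{4}$$

**Lemma 2 [One Bin].** *Every bin $A$ satisfies the following.*

*(a) For $|s|\le\frac14$, both $\mathbb E_\sigma e^{sW_A}$ and $\mathbb E_\sigma e^{sV_A}$ are at most $e^{3s^2}$.*

*(b) For $\theta\ge1$ and $|s|\le\frac1{8\theta}$, $\ \mathbb E_\sigma\exp(sW_A-32\theta s^2S_A)\le\exp(2s^2e^{-\theta}T_A)$.*

*(c) For all $s$, $\ \mathbb E_\sigma\exp\big(sV_A-\frac{s^2}2(S_A+S'_A)\big)\le1$.*

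*Proof.* Swapping all pairs reverses $V_A$ and preserves $S_A+S'_A$. Also $\cosh(sV_A)\le e^{s^2V_A^2/2}$ and $V_A^2\le\min\{1,S_A+S'_A\}$. This proves both claims about $V_A$.

If $A$ contains both $X_j$ and $X'_j$ for some $j$, then $W_A=0$ under every swap and the remaining claims are trivial. Otherwise put $T=T_A$, which we may assume positive. Then $N_A$ is binomial with parameters $T$ and $\frac12$, and

$$W_A=T\,\mathbf 1\{N_A=0\}-\mathbf 1\{N_A=1\}.$$

The two events have probabilities $2^{-T}$ and $T2^{-T}$, so $W_A$ is centred. From $e^x\le1+x+\frac12x^2e^{|x|}$ we obtain

$$\mathbb E_\sigma e^{sW_A}\le1+s^2T^22^{-T}e^{|s|T}.$$

Part (a) follows because $T^22^{-T}e^{T/4}\le3$.

The left side of (b) equals $\mathbb E_\sigma e^{sW_A}-T2^{-T}e^{-s}(1-e^{-32\theta s^2})$. Since $32\theta s^2\le\frac12$ and $|s|\le\frac18$, we have $e^{-s}(1-e^{-32\theta s^2})\ge16\theta s^2$. So the left side is at most

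$$1+s^2T2^{-T}\big(Te^{|s|T}-16\theta\big).$$

For $T\le4\theta$ the bracket is negative. For $T>4\theta$, use $T2^{-T}e^{T/8}\le2e^{-T/4}\le2e^{-\theta}$. ∎

**Lemma 3 [Many Bins].** *For $\theta\ge1$, $|\lambda|\le\frac1{16\theta}$ and $\mu\in\mathbb R$,*

$$\mathbb E_\sigma\exp\big(\lambda W_\pi-64\theta\lambda^2S_\pi-8n\lambda^2e^{-\theta}\big)\le1, \tag{5}$$

$$\mathbb E_\sigma\exp\big(\mu V_\pi-\mu^2(S_\pi+S'_\pi)\big)\le1. \tag{6}$$

*If each of $Z_1,\dots,Z_N$ is a sum of $W_A$, or of $V_A$, over at most $k$ disjoint bins, then for $p\ge1$,*

$$\big(\mathbb E_\sigma\max_i|Z_i|^p\big)^{1/p}\le C\Big(\sqrt{k(p+\ln N)}+p+\ln N\Big). \tag{7}$$

*Proof.* Inequalities (5) and (6) follow from (4), Lemma 2(b) and (c), and $\sum_AT_A=2n$.

Similarly, Lemma 2(a) gives $\mathbb E_\sigma e^{\lambda Z_i}\le e^{6k\lambda^2}$ for $|\lambda|\le\frac18$. Put $t=p+\ln N$ and $\lambda=\min\{\frac18,\sqrt{t/k}\}$. Since $|z|^t\le(t/\lambda)^te^{\lambda|z|}$,

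$$\mathbb E_\sigma\max_i|Z_i|^t\le2N(t/\lambda)^te^{6t}.$$

Taking $t$-th roots proves (7). ∎

**Lemma 4 [Transfer].** *Let $\Pi$ have dimension at most $d$. Let $F_\pi$ be a bounded statistic of the double sample that depends on $\pi$ only through its blocks, and suppose that $\mathbb E_\sigma e^{F_\pi}\le1$ always. Then*

$$\mathbb P\Big(\sup_\pi\mathbb E[F_\pi\mid\mathbf X]>y\Big)\le(2n)^{2d}e^{-y}.$$

*Proof.* By Sauer's lemma, applied to pairs of indices, $\Pi$ divides the $2n$ points in at most $(2n)^{2d}$ ways. Jensen's inequality gives

$$\mathbb E\sup_\pi e^{\mathbb E[F_\pi\mid\mathbf X]}\le\mathbb E\,\mathbb E_\sigma\sup_\pi e^{F_\pi}\le(2n)^{2d}.$$

Now apply Markov's inequality. ∎

### 4.2 Anchoring

**Lemma 5 [Anchoring].** *There are absolute constants $\kappa>0$ and $k_0$ with the following property. If $\Pi$ shatters $k\ge k_0$ pairs, then there are disjoint sets $Q,B\subset\mathcal X$ with*

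$$1\le|Q|\le2k,\qquad\kappa k\le|B|\le2k,\qquad|B|\text{ even},$$

*such that every subset of $B$ equals $B\cap\pi(Q)$ for some $\pi\in\Pi$.*

*Proof.* Let $\mathcal Z$ be the set of points in the pairs, so that $|\mathcal Z|\le2k$. For $s\in\{0,1\}^k$, fix $\pi_s\in\Pi$ that joins the $i$-th pair exactly when $s_i=1$. For $Q\subset\mathcal Z$ put

$$U(s,Q)=\mathcal Z\cap\pi_s(Q),\qquad\mathcal U(Q)=\{U(s,Q):s\in\{0,1\}^k\}.$$

Let $\operatorname{cut}(U)$ be the number of pairs with exactly one point in $U$.

A pair cut by $U(s,Q)$ must have $s_i=0$. So, for uniformly random $s$, the set $U(s,Q)$ takes a given value $U$ with probability at most $2^{-\operatorname{cut}(U)}$. Summing over $U$ gives

$$\mathbb E_s\,2^{\operatorname{cut}(U(s,Q))}\le|\mathcal U(Q)|. \tag{8}$$

Fix $\rho\in(0,\frac14]$ so small that $\rho^{2\rho}(1-\rho)^2\ge2^{-1/16}$. Let $Q$ contain each point of $\mathcal Z$ independently with probability $\rho$. We claim that every $s$ with at least $k/2$ zeros satisfies

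$$\mathbb E_Q\,2^{\operatorname{cut}(U(s,Q))}\ge2^{\rho k/4}. \tag{9}$$

Call a bin of $\pi_s$ *small* if it contains at most $1/\rho$ points of $\mathcal Z$, and *large* otherwise. One of two cases occurs.

*Case 1: at least $k/4$ separated pairs have a point in a small bin.* Such a bin meets $Q$ with probability between $\rho$ and $1-(1-\rho)^{1/\rho}\le\frac34$. It does so independently of the bin holding the other point of the pair. Each of these pairs is therefore cut with probability at least $\rho$, and Jensen's inequality gives (9).

*Case 2: at least $k/4$ separated pairs have both points in large bins.* A uniformly random union of large bins cuts each of these pairs with probability $\frac12$. So some such union cuts at least $k/8$ pairs. Form $Q_0$ by taking one point of $\mathcal Z$ from each bin in that union. There are at most $2k\rho$ large bins, so

$$\mathbb P(Q=Q_0)\ge\rho^{2k\rho}(1-\rho)^{2k}\ge2^{-k/16}.$$

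The left side of (9) is then at least $2^{k/8-k/16}\ge2^{\rho k/4}$.

At least half of all $s$ have $k/2$ or more zeros. By (8) and (9), some fixed $Q$ has $|\mathcal U(Q)|\ge2^{\rho k/4-1}$. If $v$ is the VC dimension of $\mathcal U(Q)$, Sauer's lemma gives

$$2k\,\psi\big(v/(2k)\big)\ge(\rho k/4-1)\ln2.$$

Hence $v\ge ck$ for large $k$. Let $B$ be a shattered set of size $v$, with one point removed if $v$ is odd. The set $Q$ is non-empty because $|\mathcal U(Q)|>1$. It is disjoint from $B$ because it lies in every member of $\mathcal U(Q)$. ∎

## 5 PROOF OF THE MAIN RESULTS

### 5.1 Proof of Theorem 1: Uniform Bernstein Bound

For each $g\in\{0,\frac1n,\dots,1\}$ put

$$\bar g=\max\{g,\eta\},\qquad\theta=\ln\frac e{\bar g},\qquad\lambda=\min\Big\{\frac1{16\theta},\ \frac14\sqrt{\frac\eta{\psi(\bar g)}}\Big\},\qquad\mu=\frac12\sqrt{\frac\eta{\bar g}}.$$

Apply Lemma 4 with $y=4n\eta$ to the exponents in (5) and (6), using $\pm\lambda$ and $\pm\mu$ for every $g$. The total failure probability is at most $4(n+1)(2n)^{-2d}\delta^4\le\delta$. Outside the failure event, take any $\pi$ and use the parameters belonging to $g=G_\pi$.

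We have $\theta\bar g=\psi(\bar g)$, $e^{-\theta}\le\psi(\bar g)$, $\theta\eta\le\psi(\eta)$ and $1/n\le\eta$. By Lemma 1,

$$|Y_\pi-G_\pi|\le\frac1n+72\lambda\psi(\bar g)+\frac{4\eta}\lambda\le34\sqrt{\eta\psi(\bar g)}+65\psi(\eta). \tag{10}$$

Since $\sqrt{\eta\psi(\bar g)}\le\sqrt{\eta\psi(g)}+\psi(\eta)$, this proves (2).

The bound obtained from (6) reads

$$|G_\pi-\mathbb EG_\pi|\le\mu(G_\pi+\mathbb EG_\pi)+\frac{4\eta}\mu\le2\mu\bar g+\frac12|G_\pi-\mathbb EG_\pi|+\frac{4\eta}\mu.$$

Thus $|G_\pi-\mathbb EG_\pi|\le18\sqrt{\eta\bar g}$, and by Lemma 1,

$$|G_\pi-m_\pi|\le19\sqrt{\eta\bar g}. \tag{11}$$

It follows that $\bar g\le m_\pi+\eta+19\sqrt{\eta\bar g}$, so $\bar g\le365\max\{m_\pi,\eta\}$. Hence $\psi(\bar g)\le365\big(\psi(m_\pi)+\psi(\eta)\big)$. Adding (10) and (11) gives (3). ∎

### 5.2 Proof of Theorem 2: Chaining along the Link Graph

We use the chaining method of Dudley (1978). Put

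$$p=\max\{1,\ln(1/\delta)\},\qquad u=\frac{d\ln\Delta+p}n.$$

We may assume $u\le\frac12$, since otherwise the claim is trivial. Then $d\le2nu\le n$.

Fix the $2n$ points and a link graph for them. Let $E_\pi$ be the set of its edges that lie within a block of $\pi$. The blocks of $\pi$ are exactly the connected components of the graph with edge set $E_\pi$, so $E_\pi$ determines $W_\pi$ and $V_\pi$. The sets $E_\pi$ form a family of VC dimension at most $d$. After padding, its ground set has $2n\Delta$ elements.

Suppose that $E_\pi$ and $E_{\pi'}$ differ in at most $r$ edges. A block of one partition that touches none of these edges is also a block of the other. Therefore $W_\pi-W_{\pi'}$ is a difference of two sums, each over at most $2r$ disjoint bins. The same holds for $V$.

Let $K=\lceil\log_2(1/u)\rceil$ and $r_i=2n2^{-i}$, so that $r_K\ge1$. For $0\le i\le K$, let $\mathcal N_i$ be a maximal collection of sets $E_\pi$ that pairwise differ in at least $r_i$ edges. Let $\mathcal N_{K+1}$ contain all the sets $E_\pi$. The bounds of Haussler and Sauer give

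$$\ln|\mathcal N_i|\le1+\ln(d+1)+d\ln(2e\Delta2^i)\le Cnu(i+1)\qquad(i\le K),$$

$$\ln|\mathcal N_{K+1}|\le d\ln\Delta+2n\,\psi\big(d/(2n)\big)\le nu+2n\psi(u)\le Cnu(K+2).$$

For $\pi\in\Pi$ and $i\le K$, choose $\pi_i$ with $E_{\pi_i}\in\mathcal N_i$ at distance less than $r_i$ from $E_\pi$. Put $\pi_{K+1}=\pi$. For $Z$ equal to $W$ or $V$,

$$Z_\pi=Z_{\pi_0}+\sum_{i=1}^{K+1}\big(Z_{\pi_i}-Z_{\pi_{i-1}}\big).$$

The term of level $i$ consists of at most two sums, each over at most $6r_i$ disjoint bins. As $\pi$ varies, it ranges over at most $e^{Cnu(i+1)}$ functions of the swaps. Since $p\le nu$, inequality (7) yields

$$\big(\mathbb E_\sigma\sup_\pi|Z_\pi|^p\big)^{1/p}\le Cn\sum_{i=0}^{K+1}\Big(\sqrt{u2^{-i}(i+1)}+u(i+1)\Big)\le Cn\Big(\sqrt u+u\ln^2\frac eu\Big)\le Cn\sqrt u.$$

This holds for every choice of the $2n$ points. By Jensen's inequality, $\sup_\pi|\mathbb E[Z_\pi\mid\mathbf X]|$ also has $L^p$ norm at most $Cn\sqrt u$. By Lemma 1, the supremum in the theorem has $L^p$ norm at most $C\sqrt u$. It exceeds $e$ times this bound with probability at most $e^{-p}\le\delta$. Finally, $nu\le C(d\ln\Delta+\ln(1/\delta))$ because $d\ln\Delta\ge\ln2$. ∎

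### 5.3 Proof of Theorem 3: Lower Bound for Every Family

Choose an absolute constant $L\ge4$ such that $e^{-t/4}\le\kappa/(32t)$ for all $t\ge L$. Put $k=\min\{d,\lfloor n/L\rfloor\}$, which is at least $k_0$ when $d$ and $n$ are large. Take $Q$ and $B$ from Lemma 5, and put $b=|B|\le n/2$. Since $b/n\ge c\min\{1,d/n\}$, it suffices to prove lower bounds of order $b/n$.

For $I\subset B$, fix $\pi_I\in\Pi$ with $B\cap\pi_I(Q)=I$. Let $P_I$ give mass $1/n$ to each point of $I$ and spread the rest evenly over $Q$. Each point of $Q$ has mass at least $1/(4k)$. Under any $P_I$ and for any fixed $\pi$, the set $\pi(Q)$ therefore contributes to $m_\pi$ at most

$$e^{-n/(4k)}\le\frac{\kappa k}{32n}\le\frac b{32n}. \tag{12}$$

Let $O$ be the set of points of $B$ that occur in the sample.

*Deviation from the mean.* Take $P=P_B$. The whole sample lies in $\pi_O(Q)$, so $Y_{\pi_O}\ge(b-|O|)/n$. For each fixed $I$, a point of $B\setminus I$ lies in an unseen bin of $\pi_I$ with probability at most $1/e$. With (12) this gives

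$$m_{\pi_I}\le\frac{b-|I|}{en}+\frac b{32n}.$$

Evaluate this deterministic bound at $I=O$. Since $\mathbb E[b-|O|]=b(1-1/n)^n\ge b/4$,

$$\mathcal D_n(\Pi)\ge\Big(1-\frac1e\Big)\frac b{4n}-\frac b{32n}\ge\frac b{16n}.$$

*Estimation.* Choose $I$ uniformly among the subsets of $B$ of size $b/2$, and sample from $P_I$. Given the sample, $I$ is uniform among those subsets that contain $O$. Let $I'$ be a conditionally independent copy of $I$ given the sample. All missing masses below are computed under $P_I$.

The support of $P_I$ lies in $\pi_I(Q)$, so (12) gives $\mathbb EY_{\pi_I}\le b/(32n)$. On the other hand, $\pi_{I'}(Q)$ contains the sample and avoids $I\setminus I'$. Each point of $I\setminus O$ is absent from $I'$ with conditional probability $\frac{b/2}{b-|O|}\ge\frac12$. Hence

$$\mathbb EY_{\pi_{I'}}\ge\frac{\mathbb E|I\setminus I'|}n\ge\frac{\mathbb E|I\setminus O|}{2n}\ge\frac b{16n}.$$

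The pairs $(\mathbf X,I)$ and $(\mathbf X,I')$ have the same law, so every estimator satisfies $\mathbb E\hat Y_{\pi_I}=\mathbb E\hat Y_{\pi_{I'}}$. Consequently

$$2\,\mathbb E\sup_\pi|\hat Y_\pi-Y_\pi|\ge\mathbb EY_{\pi_{I'}}-\mathbb EY_{\pi_I}\ge\frac b{32n}.$$

Some fixed $I$ attains at least this average, so $\mathcal R_n(\Pi)\ge b/(64n)$. ∎

### 5.4 Proof of Theorem 4: Optimality of the Rate

We build the partitions from affine maps over a finite field. Linear classes were used for other non-estimability results by Gastpar et al. (2024).

*Parameters.* Define $\alpha$ by $20e\alpha=4^{-20}$, and put $L=\ln(100/\alpha)$. Let $\ell$ be the largest power of two not exceeding $n/L$, and $q$ the largest power of two not exceeding $\min\{\Delta,\ell\}$. Put

$$k=\min\Big\{d,\ \Big\lfloor\frac\ell{800\ln q}\Big\rfloor\Big\}.$$

For large $n$ we have $k\ge1$ and $q\ge\max\{2,\Delta/(4L)\}$. Therefore

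$$k\ln q\ge c\min\{d\ln\Delta,\ n\}. \tag{13}$$

*The family.* The space consists of a point $o$ and $\ell/q$ groups. Each group has $q$ *leaves* and $q$ *anchors*, the anchors being labelled by $\mathbb F_q$. Each leaf $x$ has coefficients $a_x\in\mathbb F_q^k$ and $b_x\in\mathbb F_q$. For $v\in\mathbb F_q^k$, attach $x$ to the anchor of its group with label $\langle v,a_x\rangle+b_x$. The bins of $\pi_v$ are $\{o\}$ and the sets formed by one anchor and its attached leaves.

A given pair of points is joined exactly when $v$ satisfies one affine equation, possibly a trivial or impossible one. If $k+1$ such equations have a common solution, one of them follows from the others. So the dimension is at most $k\le d$.

Given $2n$ points, join the distinct points within each group by a complete graph, and join each repetition to its first occurrence. This link graph has at most $2nq$ edges, so the link density is at most $\Delta$.

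*Choice of coefficients.* Call an anchor *active* if its label lies in a fixed half of $\mathbb F_q$. Let $B_v$ be the set of leaves that $\pi_v$ attaches to inactive anchors. We can choose the coefficients so that:

(i) $|B_v\setminus B_{v'}|\ge\ell/5$ whenever $v\ne v'$;

(ii) under each $\pi_v$, any set of at most $\alpha\ell$ anchors has at most $\ell/20$ attached leaves.

To see this, choose them independently and uniformly. For $v\ne v'$, the two labels assigned to a leaf are independent and uniform. So $|B_v\setminus B_{v'}|$ is binomial with parameters $\ell$ and $\frac14$. By Hoeffding's inequality, (i) fails for this pair with probability at most $e^{-\ell/200}$.

For fixed $v$ and a fixed set of anchors as in (ii), the number of attached leaves is a sum of independent indicators with mean at most $\alpha\ell$. By Chernoff's bound, it exceeds $\ell/20$ with probability at most $(20e\alpha)^{\ell/20}=4^{-\ell}$. There are $2^\ell$ sets of anchors, and $q^{2k}\le e^{\ell/400}$. The total failure probability is thus below one for large $n$.

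*The distributions.* Put $w=\alpha/(100n)$ and $\gamma=\sqrt{k\ln q/(2n)}\le1$. Let $P_v$ give mass $1/\ell$ to each active anchor, zero to each inactive anchor, and $w(1+\gamma\mathbf 1\{x\in B_v\})$ to each leaf $x$. The remaining mass, which is at least $\frac14$, goes to $o$.

On the common support, $|P_v/P_{v'}-1|\le\gamma$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence, we get

$$\mathrm{KL}(P_v^n\,\|\,P_{v'}^n)\le n\gamma^2=\tfrac12\ln(q^k). \tag{14}$$

*Separation.* Let $J$ be the number of unseen active anchors plus the number of draws that are leaves. Let $\mathcal E$ be the event that $o$ is seen, no inactive anchor is seen, and $J\le\alpha\ell$. Under every $P_v$,

$$\mathbb EJ\le\tfrac12\ell e^{-L}+2n\ell w=\alpha\ell/40.$$

So $\mathcal E$ has probability at least $0.95$ for large $n$.

Let $U_v$ be the set of leaves in unseen bins of $\pi_v$. On $\mathcal E$, every leaf in $U_v\triangle B_v$ is attached to an unseen active anchor or to the anchor of a sampled leaf. By (ii), $|U_v\triangle B_v|\le\ell/20$.

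Write $Y^{v}_\pi$ for the missing mass of the observed sample computed under $P_v$. On $\mathcal E$, for $v\ne v'$, property (i) gives

$$Y^v_{\pi_v}-Y^{v'}_{\pi_v}=w\gamma\sum_{x\in U_v}\big(\mathbf 1\{x\in B_v\}-\mathbf 1\{x\in B_{v'}\}\big)\ge w\gamma\ell\Big(\frac15-\frac1{20}\Big)=:2\epsilon.$$

Since $w\ell\ge\alpha/(200L)$, we have $\epsilon\ge c\gamma$.

Given an estimator $\hat Y$, guess $v$ by minimizing $\sup_\pi|\hat Y_\pi-Y^v_\pi|$. The guess is correct whenever $\mathcal E$ holds and the uniform error is below $\epsilon$. By (14) and Birgé's inequality, it is wrong with probability at least $0.15$ under some $P_v$. Under that distribution, the error is at least $\epsilon$ with probability at least $0.1$. Hence $\mathcal R_n(\Pi)\ge c\gamma$, and (13) completes the proof. ∎

### 5.5 Proof of Theorem 5: Histogram Predictors

Both samples now carry responses, which are swapped together with their points. Let $t_A$ be the prediction on $A$ trained on the first sample. Let $t_A^{-j}$ and $N_A^{-j}$ be the prediction and the count after the $j$-th observation is deleted. Define

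$$\Lambda_A=\sum_j\Big(\mathbf 1\{X'_j\in A\}\,\phi(t_A^{-j},R'_j)-\mathbf 1\{X_j\in A\}\,\phi(t_A^{-j},R_j)\Big).$$

The $j$-th swap reverses the $j$-th term, so $\mathbb E_\sigma\Lambda_A=0$.

Assume $T_A\ge1$, and let $\bar r$ be the average of the $T_A$ pooled responses in $A$. It is unchanged by swaps. Let $\xi_1$ be the sum above with every $t_A^{-j}$ replaced by $\bar r$. Put $\xi_2=N'_A-N_A$ and

$$\xi_3=2N_A(t_A-\bar r)=\sum_j\Big(\mathbf 1\{X_j\in A\}(R_j-\bar r)-\mathbf 1\{X'_j\in A\}(R'_j-\bar r)\Big).$$

Under $\mathbb E_\sigma$, each $\xi_i$ is a sum of at most $T_A$ independent symmetric terms bounded by one.

We have $T_A\le2N_A^{-j}+|\xi_2|+2$ and $2N_A^{-j}|t_A^{-j}-\bar r|\le|\xi_3|+2$. By the Lipschitz condition,

$$|\Lambda_A|\le|\xi_1|+T_A\max_j|t_A^{-j}-\bar r|\le|\xi_1|+|\xi_2|+|\xi_3|+4.$$

Thus $\Lambda_A$ is centred and has $L^p$ norm at most $C\sqrt{pT_A}$ for all $p\ge1$. This implies $\mathbb E_\sigma e^{s\Lambda_A}\le e^{Cs^2T_A}$ for all $s$. By (4), $\mathbb E_\sigma e^{\lambda\Lambda_\pi}\le e^{C\lambda^2n}$.

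Lemma 4, with $\lambda=\pm\sqrt\eta$ and $y=4n\eta$, now shows that with probability at least $1-\delta$,

$$\sup_\pi\big|\mathbb E[\Lambda_\pi\mid\text{first sample}]\big|\le Cn\sqrt\eta.$$

This conditional mean equals $\sum_j\mathrm{Err}_\pi^{-j}-n\,\mathrm{CV}_\pi$, where $\mathrm{Err}^{-j}_\pi$ is the risk after the $j$-th observation is deleted. In every bin $\sum_j|t_A^{-j}-t_A|\le1$, so $|\sum_j\mathrm{Err}_\pi^{-j}-n\,\mathrm{Err}_\pi|\le1$. The theorem follows. ∎

### 5.6 Proof of the Corollaries

Corollary 1 is Theorem 2 with $d=1$ and $\Delta=2$.

For Corollary 2, note that $\eta\psi(m_\pi)\le(m_\pi+\eta)\psi(\eta)$. So (3) implies $|Y_\pi-m_\pi|\le\frac12m_\pi+C\psi(\eta)$. Take $\eta=c\epsilon/\ln(e/\epsilon)$, with $c$ so small that $C\psi(\eta)\le\epsilon$. This corresponds to $\delta=(2n)^de^{-n\eta}$, and the claim is trivial if $\delta\ge1$.

In Corollary 3, the equivalences and the upper bound $\sqrt{\ln n/n}$ follow from Theorem 3 and from Theorem 2 with $\Delta=n$ and $\delta=1/n$. If every partition has at most $M$ bins, then $m_\pi\le M/n$, and (3) with $\delta=1/n$ gives $O(n^{-1}\ln^2n)$. Otherwise, for each $n$, take $P$ uniform on $n$ points from distinct bins of one partition. The normal limit of Weiss (1958) then gives $\liminf_n\sqrt n\,\mathcal D_n(\Pi)>0$. ∎

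## 6 CONCLUSIONS

One combinatorial dimension decides whether the missing mass concentrates, and whether it can be estimated, uniformly over a family of partitions. Whenever any estimator is uniformly consistent, the unmodified Good–Turing estimator is. It also attains the best rate that can be stated in terms of dimension and link density.

For a single partition, Theorem 2 recovers the exponent $n\epsilon^2$ of McAllester and Ortiz (2003), with a worse constant. Corollary 1 retains that exponent over all levels of an arbitrarily deep hierarchy. Feldman et al. (2026) bound the mean squared error by $O(d\ln(n/d)/n)$ when the bins are fixed and a region is selected from a class of VC dimension $d$. Here the bins themselves vary, and the condition is necessary as well as sufficient. The inequality of Lugosi and Nobel (1996) for data-dependent partitions contains a factor exponential in the number of bins, so it is vacuous once that number is comparable to $n$. Our bounds do not involve this number.

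Theorem 4 marks a difference from the uniform law of large numbers, whose rate is $\sqrt{d/n}$. For the missing mass, families of dimension one can already require $\sqrt{\ln n/n}$. The replacement of $\ln n$ by $\ln\Delta$ resembles the role of shallow-cell complexity for $\varepsilon$-nets (Chan et al., 2012).

We have not optimized the constants, and we have not determined the exact order of $\mathcal R_n(\Pi)$ for each individual family. Our lower bounds concern guarantees that hold for every way of selecting from $\Pi$. A particular stable clustering algorithm may still behave well on a family of infinite dimension.
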